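# Spherical FedGAT: The Price of Gradient-Consistent Polynomial Approximation for Graph Attention Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated training of a Graph Attention Network (GAT) needs attention scores on edges that join different clients. FedGAT obtains them from one exchange of feature information by replacing the score $\exp(\mathrm{LeakyReLU})$ with a Chebyshev polynomial of degree $p$. We ask when such a replacement trains the intended model, for one approximated layer followed by a continuously differentiable loss.

Chebyshev truncation can fail at every large degree. On a five-node graph, from a fixed open set of initializations, the true GAT's gradient flow converges to zero loss while FedGAT's stays above a fixed positive loss.

Call an approximation scheme *sound* if its limiting gradients are Clarke subgradients of the true loss. For unit-norm features in dimension $d$, the least uniform error of a polynomial scheme that is sound at nondegenerate parameters is, as $p\to\infty$,
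$$(1-\nu+o_d(1))\,\frac{\sqrt{d/2\pi}}{p},$$
where $\nu$ is the negative slope of LeakyReLU. Thus the dimension enters although the function being approximated is scalar. Soundness for all dimensions, without the normalization or the nondegeneracy, is possible with error $A_p/p$ exactly when $A_p\to\infty$. The optimal schemes change only FedGAT's polynomial coefficients.

## 1 Introduction

A Graph Attention Network (Veličković et al. 2018) averages the features around each node with learned weights. When the graph is divided among clients, some of these weights depend on features held elsewhere. The weights change after every update, so the fixed neighbourhood sums that suffice for graph convolutions (Yao et al. 2023) are not enough.

FedGAT (Ambekar et al. 2024) addresses this by making the first-layer attention score a polynomial. Clients can then evaluate that layer at any parameter value from matrices sent before training. Its authors bound the resulting error in the embeddings and report accuracy close to that of centralized training.

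Those bounds compare two networks at the same parameters. Training chooses the parameters by following derivatives, and LeakyReLU has a kink. Our goal is to *determine which approximations of the attention score preserve training as the degree grows, and how accurate they can be.*

The answer depends on a constraint among edges. All logits are computed from the same parameters, so only some patterns of slopes can occur on the edges together. An approximation applied edge by edge may produce a pattern that is not an average of these, even when every individual slope lies in the correct range. To avoid this, the approximation must imitate a rotation-invariant random perturbation of the attention vector. A polynomial limits the bandwidth of this perturbation, and an uncertainty principle then forces it to be wide.

We make the following **contributions**. Each concerns one approximated layer followed by a $C^1$ loss, in the limit of vanishing approximation error.

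- We show that **FedGAT's gradient flow need not approach that of the GAT** as the degree grows (Theorem 1).
- We give a **geometric criterion for soundness** for unit-norm features and nondegenerate parameters (Theorem 2). A rescaled smooth activation is sound in this sense in every dimension exactly when its smoothing kernel is a Gaussian scale mixture (Theorem 3). Softplus qualifies, while Huber smoothing, GELU and SiLU do not.
- In the same setting we find the **optimal error of sound polynomials**, including the leading constant for large $d$ (Theorem 4). Every scheme below our lower bound has spurious local minima on some graph.
- We construct a **universally sound scheme** at any error rate that exceeds $1/p$ by a factor tending to infinity, and show that this condition is necessary (Theorem 5).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 describes the algorithm, Section 5 states the results, and Section 6 concludes. The appendices contain the proofs.

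## 2 Related Work

**Federated graph learning** handles cross-client edges by sending aggregates before training (Yao et al. 2023; Ambekar et al. 2024) or by exchanging aggregated embeddings during it (Guo et al. 2026). We keep FedGAT's messages and make no claim about their privacy.

**Polynomial activations** are also used in encrypted neural networks (Gilad-Bachrach et al. 2016; Hesamifard et al. 2017). The best degree-$p$ error for $|x|$ on $[-1,1]$ is asymptotic to $0.2801\ldots/p$ (Bernstein 1914; Varga and Carpenter 1985). The Gibbs overshoot behind Theorem 1 is classical, as is its removal by Jackson damping (Weiße et al. 2006). Jackson damping keeps the error at $O(1/p)$, so by Theorem 4 it does not restore soundness in high dimension.

**Gradient consistency** is the name for soundness in nonsmooth optimization. It holds for convolution in the whole parameter space (Ermoliev et al. 1995), and our positive results reduce to that idea. For smoothing of individual kinks (Chen and Mangasarian 1996), it is known under regularity or qualification conditions on the composition (Chen 2012; Burke et al. 2013). Bolte and Pauwels (2021) study the artificial critical points that arise when the chain rule is applied kink by kink. Kornowski and Shamir (2022) prove a different dimension-dependent barrier, for black-box smoothing. We know of no earlier characterization of the scalar smoothings that are consistent for every arrangement of kinks, or of the polynomial degree they need.

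**Radial positive definite functions** supply two tools: the theorem of Schoenberg (1938) and a sharp moment inequality of Ehm, Gneiting and Richards (2004). Our kernel is built from the extremal density for that inequality.

## 3 Preliminaries

### 3.1 Graph Attention Networks

Node $i$ has a feature $h_i\in\mathbf R^d$ and a neighbourhood $\mathcal N_i$ that contains $i$. A head with parameters $(W,a_1,a_2)$ sets $b_1=W^Ta_1$ and $b_2=W^Ta_2$, and computes
$$x_{ij}=b_1\cdot h_i+b_2\cdot h_j,\qquad o_i=W\,\frac{\sum_{j\in\mathcal N_i}w(x_{ij})h_j}{\sum_{j\in\mathcal N_i}w(x_{ij})}.$$
Here $w=e^\psi$ and $\psi(x)=\max(x,\nu x)$, with $0\le\nu<1$ fixed. Put $\kappa=(1-\nu)/2$. Then
$$\psi(x)=(1-\kappa)x+\kappa|x|,\qquad w(x)=R(x)+\kappa|x|,$$
where $R$ is $C^1$ and $R''$ has bounded variation on $[-2,2]$.

Let $\theta\in\mathbf R^N$ collect all model parameters, and let $e$ index the first-layer logits of all heads. The training loss has the form
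$$L(\theta)=\Lambda\big(\theta,(w(x_e(\theta)))_e\big).$$
An *instance* consists of a graph, its features and such a loss.

The Clarke subdifferential $\partial L(\theta)$ is the convex hull of the limits of gradients at points tending to $\theta$. Any null set of points may be ignored in forming these limits (Clarke 1983, Theorem 2.5.1). A *trajectory of $L$* is an absolutely continuous solution of $\dot\theta\in-\partial L(\theta)$.

### 3.2 Approximate Attention in the Federated Setting

A *scheme* is a sequence of $C^1$ functions $w_p$ with
$$\varepsilon_p:=\max_{|x|\le2}|w_p(x)-w(x)|\to0.$$
It is *polynomial* if $w_p$ is a polynomial of degree at most $p$. Write $L_p$ for the loss with $w_p$ in place of $w$. For large $p$ we have $w_p>0$, and we put $\psi_p=\log w_p$.

Let $C_pf$ be the degree-$p$ truncated Chebyshev series of $f$ on $[-2,2]$, which is the range of the logits under FedGAT's norm assumptions. FedGAT is the scheme $w_p=C_pw$. Federated averaging with full participation and one local step is gradient descent on $L_p$. Its small-step limit is the flow $\dot\theta=-\nabla L_p(\theta)$.

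## 4 Spherical FedGAT Algorithm

Call a random vector *spherical* if its law is invariant under orthogonal maps. Let $\mu_m=\mathbf E|\omega_1|$ for $\omega$ uniform on the unit sphere of $\mathbf R^m$. Let $\lambda_m$ be the first positive zero of the Bessel function of order $m/2-1$. As $m\to\infty$,
$$\mu_m\sim\sqrt{2/(\pi m)},\qquad \lambda_m\sim m/2.\tag{1}$$

Let $\varphi_m$ be the first Dirichlet eigenfunction of the ball of radius $1/2$ in $\mathbf R^m$, extended by zero. Let $U^{(m)}$ have density proportional to $|\widehat\varphi_m|^2$. This vector is spherical. Its characteristic function is the normalized autocorrelation of $\varphi_m$, so it vanishes outside the unit ball. Plancherel's theorem gives $\mathbf E\|U^{(m)}\|^2=4\lambda_m^2$, and hence
$$\mathbf E|U^{(m)}_1|\le2\mu_m\lambda_m.\tag{2}$$

**Step 1: Noise.** Put $\tau_p=(p-p^{3/4})/2$. The *fixed-dimension* version uses $X_p=U^{(d)}_1/\tau_p$. The *universal* version uses $X_p=e^YU_1^{(m)}/\tau_p$, where $m=m_p\to\infty$ slowly and $Y$ is independent and uniform on $[0,m]$.

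**Step 2: Polynomial.** Let $K_p$ be the density of $X_p$. Define
$$w_p=C_pR+\kappa Q_p,\qquad Q_p''=2C_{p-2}K_p,\quad Q_p'(0)=0,\quad Q_p(0)=\tfrac12\mathbf E|X_p|.\tag{3}$$

**Step 3: Training.** Run FedGAT with the coefficients of $w_p$.

The noise only defines the coefficients and is never sampled. At a given degree, the messages and the work per round are those of FedGAT.

## 5 Analysis of Spherical FedGAT

**Assumption 1 (Bounded features and attention vectors).** Features have norm at most one. Parameters lie in the open set $\Theta$ on which every head has $\|b_1\|,\|b_2\|<1$.

**Assumption 2 (Smooth remainder).** The function $\Lambda$ is $C^1$ for positive scores.

Our arguments are local in $\theta$. They therefore cover a deeper GAT with ELU activations near any point at which no logit of a later layer vanishes.

A scheme is **sound at $\theta^*$** if
$$\operatorname{dist}\big(\nabla L_p(\theta_p),\partial L(\theta^*)\big)\to0\quad\text{whenever }\theta_p\to\theta^*.$$
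Call $\theta^*$ *regular* if the map from $\theta$ to the vectors $b_1,b_2$ of all heads has surjective derivative there. It suffices that in each head either $a_1,a_2$ are linearly independent or $W$ has rank $d$. We use three properties of a scheme.

- It is **$d$-sound** if it is sound at every regular $\theta^*\in\Theta$ of every instance with unit-norm features in $\mathbf R^d$.
- It is **universally sound** if it is sound at every $\theta^*\in\Theta$ of every instance.
- It has **spurious minima in dimension $d$** if some instance with unit-norm features in $\mathbf R^d$, one head, squared error and weight decay has the following property. Along a subsequence, local minimizers of $L_p$ converge to a regular $\theta^*\in\Theta$ with $0\notin\partial L(\theta^*)$.

The third property rules out the first two. Soundness has the following consequences for training.

**Proposition 1 (Convergence of training).** *Let a scheme be sound at every point of a compact set $\mathcal K\subset\Theta$.*

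1. *If $\theta_p\in\mathcal K$ and $\nabla L_p(\theta_p)\to0$, then every limit point $\theta^*$ satisfies $0\in\partial L(\theta^*)$.*
2. *Gradient flows of $L_p$ that stay in $\mathcal K$ during $[0,T]$ have uniformly convergent subsequences as $p\to\infty$, and every limit is a trajectory of $L$.*

### 5.1 Training with the Chebyshev Series

**Theorem 1 (FedGAT can stall at every large degree).** *There are a five-node instance with scalar features and unregularized squared loss, a nonempty open set $\mathcal O$ of initializations, and constants $c_0>0$ and $p_0$, such that:*

1. *along every trajectory of $L$ started in $\mathcal O$, the loss tends to zero exponentially;*
2. *for $w_p=C_pw$ and every $p\ge p_0$, every gradient flow of $L_p$ started in $\mathcal O$ has $L(\theta(t))\ge c_0$ for all $t\ge0$.*

A single edge causes this failure. Near the kink, the derivative of the truncated series overshoots by about 9% of the jump, however large $p$ is.

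### 5.2 A Criterion for Soundness

Removing the overshoot is not enough. We say that a scheme *follows* random variables $X_p$ if
$$w_p'(x)-R'(x)-\kappa\,\mathbf E\operatorname{sgn}(x+X_p)\to0$$
locally uniformly on $(-2,2)$.

We say that it has *profile* $S\in C^1(\mathbf R)$ if, along a subsequence, there are positive $\sigma_p\to0$ with $\varepsilon_p=O(\sigma_p)$ and
$$\frac{w_p(\sigma_pt)-1}{\sigma_p}\to(1-\kappa)t+\kappa S(t)\tag{4}$$
locally uniformly in $t$. In that case $S(t)-|t|$ is bounded.

**Theorem 2 (Spherical criterion).**

1. *Suppose a scheme follows atomless variables $X_p$ that tend to zero in probability. If each $X_p$ is distributed as the first coordinate of a spherical vector in $\mathbf R^d$, the scheme is $d$-sound.*
2. *Let $d\ge4$, and suppose a scheme has profile $S$. If no spherical vector $U$ in $\mathbf R^{d-2}$ satisfies $S'(t)=\mathbf E\operatorname{sgn}(t+U_1)$ for all $t$, the scheme has spurious minima in dimension $d$.*

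**Theorem 3 (Smooth activations).** *Let $S\in C^1(\mathbf R)$ with $S(t)-|t|$ bounded, and let $\sigma_p\downarrow0$. Define a scheme by*
$$\psi_p(x)=(1-\kappa)x+\kappa\sigma_pS(x/\sigma_p).$$
*It is $d$-sound for every $d$ if and only if $S'(t)=\mathbf E\operatorname{sgn}(t+\rho Z)$, where $Z$ is standard normal and $\rho>0$ is an independent random scale. Otherwise it has spurious minima in every sufficiently large dimension.*

Softplus corresponds to the logistic law, and $S(t)=\sqrt{1+t^2}$ to a Student law. Both are Gaussian scale mixtures (Andrews and Mallows 1974). GELU and SiLU fail because their $S'$ is not monotone. Huber smoothing is convex and has no overshoot, but it also fails, because its kernel is uniform.

### 5.3 Optimal Approximation Error

**Theorem 4 (Fixed dimension).** *Let $d\ge4$.*

1. *Fixed-dimension Spherical FedGAT is $d$-sound, and*
$$\limsup_p\,p\,\varepsilon_p\le(1-\nu)\mu_d\lambda_d.$$
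2. *Every polynomial scheme with*
$$\liminf_p\,p\,\varepsilon_p<(1-\nu)\,\mu_{d-2}\,(\lambda_{d-2}-\pi/2)$$
*has spurious minima in dimension $d$.*

*By (1), both constants are asymptotic to $(1-\nu)\sqrt{d/(2\pi)}$ as $d\to\infty$.*

Without soundness, the optimal constant is $0.2801\ldots(1-\nu)$. At $d=1433$, the feature dimension of Cora, the lower bound is more than 50 times larger.

**Theorem 5 (Universal soundness).** *Let $A_p>0$. A universally sound polynomial scheme with $\varepsilon_p\le A_p/p$ for all large $p$ exists if and only if $A_p\to\infty$. In that case universal Spherical FedGAT is such a scheme, provided $m_p$ grows slowly enough.*

The soundness proof for this scheme uses only that the logits are $C^1$ functions of $\theta$ that lie in $(-2,2)$ at $\theta^*$. It needs no qualification condition on their gradients.

## 6 Conclusion

Accurate embeddings do not guarantee that an approximate attention layer trains like the true one. Under Assumptions 1 and 2, consistent gradients for unit-norm features at regular parameters cost a factor of order $\sqrt d$ in the polynomial degree. Changing FedGAT's coefficients attains this bound. Our results are asymptotic in the degree and concern worst-case instances, so they do not contradict FedGAT's experiments. Two directions remain open.

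**Finite steps and stochastic gradients:** The barrier in Theorem 1 has width of order $1/p$, and a larger step can cross it. Theorem 2 gives no lower bound on $\operatorname{dist}(0,\partial L(\theta^*))$ that is uniform over schemes. It would be useful to know how degree trades against step size, noise and tolerance.

**Kinks in several layers:** Assumption 2 excludes points where a later layer is also at a kink. We do not treat those points.

## Appendix A: Background

We use the following published results.

**(F1)** Since $R''$ has bounded variation, the Chebyshev coefficients of $R$ are $O(k^{-3})$ (Trefethen 2019, Theorem 7.1). Hence $C_pR-R=O(p^{-2})$ on $[-2,2]$. The derivative of the $k$-th Chebyshev polynomial is $O(k)$ on compact interior sets, so $(C_pR)'\to R'$ locally uniformly on $(-2,2)$.

**(F2)** Let $f$ be analytic and bounded by $M$ inside the ellipse with foci $\pm2$ and semiminor axis $2\sinh s$. Then $|C_nf-f|\le2Me^{-ns}/(e^s-1)$ on $[-2,2]$ (Trefethen 2019, Theorem 8.2).

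**(F3)** If a real random variable is distributed as the first coordinate of a spherical vector in every dimension, it has the law of $\rho Z$, with $Z$ standard normal and $\rho\ge0$ independent (Schoenberg 1938).

**(F4)** If the characteristic function of a random vector $U\in\mathbf R^m$ vanishes outside the unit ball, then $\mathbf E\|U\|^2\ge4\lambda_m^2$ (Ehm et al. 2004).

## Appendix B: Proof of Theorem 1

**Lemma 1.** *Let $w_p=C_pw$ and $x_p=2\sin(\pi/p)$. Then $\psi_p'\to\psi'$ locally uniformly on $(-2,2)\setminus\{0\}$, and $\psi_p'(x_p)$ tends to a limit $s^*>1+0.089(1-\nu)$.*

**Proof:** Put $x=2\sin\phi$ with $|\phi|<\pi/2$. The Chebyshev series of $|x|$ is
$$|x|=\frac4\pi-\frac8\pi\sum_{k\ge1}\frac{\cos2k\phi}{4k^2-1}.$$
Therefore
$$(C_p|\cdot|)'(x)=\frac{8}{\pi\cos\phi}\sum_{k\le p/2}\frac{k\sin2k\phi}{4k^2-1}.$$
We have $8k/(4k^2-1)=2/k+O(k^{-3})$. By Dirichlet's test the derivatives converge locally uniformly for $\phi\ne0$, and the limit must be $\operatorname{sgn}x$. At $\phi=\pi/p$, the $O(k^{-3})$ part tends to zero. The rest is a Riemann sum tending to
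$$\frac2\pi\int_0^\pi\frac{\sin t}{t}\,dt=1.1789\ldots.$$
Now use (F1), $R'(0)=1-\kappa$, $w(0)=1$ and $\psi_p'=w_p'/w_p$. ∎

**The instance.** Let $\eta=1/20$. There are three labelled nodes. The first is isolated and has feature $1$. The second has feature $1$ and one unlabelled neighbour with feature $0$. The third has feature $-\eta$ and one unlabelled neighbour with feature $1$.

The parameters are three scalars, and we work near $\theta^*=(W,a_1,a_2)=(\frac12,0,\frac12)$. Among the logits that affect the loss, only $x=b_1=Wa_1$ vanishes at $\theta^*$. With $\operatorname{sig}$ the logistic function, the outputs near $\theta^*$ are
$$o=\big(W,\ W\operatorname{sig}\Delta_1,\ W(1-(1+\eta)\operatorname{sig}\Delta_2)\big),$$
$$\Delta_1=b_1+b_2-\psi(b_1),\qquad\Delta_2=(1-\nu)\eta\, b_1-(1+\nu\eta)b_2.$$

Let $J(\theta,s)$ be the Jacobian of $o$, computed with $s$ in place of $\psi'(x)$. The maps $\theta\mapsto(W,b_1,b_2)$ and $(W,\Delta_1,\Delta_2)\mapsto o$ are local diffeomorphisms, and
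$$\det\frac{\partial(\Delta_1,\Delta_2)}{\partial(b_1,b_2)}=-(1+\nu\eta)(1+\gamma-s),\qquad\gamma=\frac{(1-\nu)\eta}{1+\nu\eta}.$$
Note that $1<1+\gamma<s^*$. In particular, on some ball $B_0$ about $\theta^*$, all singular values of $J(\theta,s)$ are at least some $c>0$ for all $s\in[\nu,1]$.

Define $r_0\neq0$ by $J(\theta^*,1)^Tr_0=\nabla x(\theta^*)$. Take targets $y=o(\theta^*)-\epsilon r_0$ with $\epsilon>0$ small, and let $L=\frac12\|o-y\|^2$. The matrix $J(\theta^*,s)-J(\theta^*,1)$ has the form $(s-1)u\,\nabla x(\theta^*)^T$ for a fixed vector $u$. The matrix determinant lemma therefore gives
$$J(\theta^*,s)^T\big(o(\theta^*)-y\big)=\epsilon\,\frac{1+\gamma-s}{\gamma}\,\nabla x(\theta^*).\tag{5}$$

**The true flow.** In $B_0$, every element of $\partial L$ has the form $J(\theta,s)^T(o-y)$ with $s\in[\nu,1]$. So a trajectory has $\|\dot\theta\|\ge c\|o-y\|$.

At almost every time with $x=0$ we also have $\dot x=0$, so the value of $s$ does not affect $J(\theta,s)\dot\theta$. Hence $\dot L=-\|\dot\theta\|^2$ almost everywhere, and
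$$\frac{d}{dt}\|o-y\|\le-c\|\dot\theta\|\le-c^2\|o-y\|.$$
The length of the path in $B_0$ is thus at most $\|o(\theta(0))-y\|/c$. If $\epsilon$ is small and $\theta(0)$ is near $\theta^*$, the path never leaves $B_0$. This proves part 1.

**The approximate flow.** On $\{a_1\ge0\}$ near $\theta^*$, the loss agrees with a smooth function. By (5), its gradient at $\theta^*$ is $(0,\epsilon/2,0)$. Its Hessian there is $J^TJ+O(\epsilon)$. Fix $\epsilon$ small enough that this Hessian is positive definite. Then there is $c'>0$ such that, for all small $\delta$,
$$L(\theta)\ge L(\theta^*)+c'\|\theta-\theta^*\|^2\quad\text{if }x\ge0\text{ and }\|\theta-\theta^*\|\le\delta.\tag{6}$$

On the surface $x=x_p$ within this ball, Lemma 1 gives $\nabla L_p=J(\theta,s^*)^T(o-y)+o(1)$ uniformly. Since $s^*>1+\gamma$, equation (5) and continuity show that
$$\dot x=-\nabla x\cdot\nabla L_p>0$$
on that surface, for $\delta$ small and fixed and all large $p$.

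Let $\mathcal O$ be an open ball whose closure lies in
$$\{x>0,\ \|\theta-\theta^*\|<\delta,\ L<L(\theta^*)+c'\delta^2/2\}.$$
For large $p$, a flow started in $\mathcal O$ has $x>x_p$ initially. It cannot reach the surface $x=x_p$ while $\|\theta-\theta^*\|\le\delta$. It cannot reach $\|\theta-\theta^*\|=\delta$ either, by (6), because $L_p$ is nonincreasing along the flow and $L_p\to L$ uniformly on the ball. So (6) applies for all time, and part 2 holds with $c_0=\epsilon^2\|r_0\|^2/2$. ∎

## Appendix C: Proofs of Soundness

**Proof of Proposition 1:** Part 1 follows from the definition. For part 2, fix $\delta>0$. By soundness and compactness, for large $p$ and every $\theta\in\mathcal K$, the vector $\nabla L_p(\theta)$ is within $\delta$ of $\partial L(\theta')$ for some $\theta'$ within $\delta$ of $\theta$. So the flows are uniformly Lipschitz, and the Arzelà–Ascoli theorem applies. The map $\partial L$ is upper semicontinuous with compact convex values. The convergence theorem for differential inclusions (Aubin and Cellina 1984, Section 1.4) then shows that every limit is a trajectory. ∎

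Call $\theta$ *good* if, for each $e$, either $x_e(\theta)\ne0$ or $\nabla x_e(\theta)=0$. The remaining points lie on finitely many $C^1$ hypersurfaces, so almost every point is good.

**Lemma 2.** *Suppose a scheme follows $X_p$, and let $\theta_p\to\theta^*\in\Theta$. Suppose there are random points $\theta_p'$, almost surely good and tending to $\theta^*$ in probability, such that*
$$\mathbf E\operatorname{sgn}\big(x_e(\theta_p)+X_p\big)-\mathbf E\operatorname{sgn}x_e(\theta_p')\to0\tag{7}$$
*for each $e$ with $\nabla x_e(\theta^*)\ne0$. Then $\operatorname{dist}(\nabla L_p(\theta_p),\partial L(\theta^*))\to0$.*

**Proof:** For a vector $s=(s_e)$ with entries in $[-1,1]$, put
$$G(\theta,s)=\nabla_\theta\Lambda+\sum_e\partial_e\Lambda\cdot\big(R'(x_e)+\kappa s_e\big)\nabla x_e,$$
with the derivatives of $\Lambda$ taken at the true scores. This is continuous in $\theta$ and affine in $s$. At $\theta^*$ it does not depend on those $s_e$ for which $\nabla x_e(\theta^*)=0$. By the chain rule and (7),
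$$\nabla L_p(\theta_p)=\mathbf E\,G\big(\theta^*,\operatorname{sgn}x(\theta_p')\big)+o(1).$$

At a good point $\theta'$, the loss is differentiable with gradient $G(\theta',\operatorname{sgn}x(\theta'))$. So the distance from $G(\theta^*,\operatorname{sgn}x(\theta'))$ to $\partial L(\theta^*)$ tends to zero as $\theta'\to\theta^*$ through good points. This distance is bounded, so its expectation at $\theta_p'$ tends to zero. Distance to a convex set is convex, and Jensen's inequality finishes the proof. ∎

**Proof of Theorem 2, part 1:** Let $V_p$ be a spherical vector in $\mathbf R^d$ whose first coordinate has the law of $X_p$. Then $V_p\to0$ in probability.

Near a regular $\theta^*$, the vectors $b_1,b_2$ of all heads extend to a coordinate system. Obtain $\theta_p'$ from $\theta_p$ by adding $V_p$ to every $b_2$. This leaves the coordinate chart with probability $o(1)$, and on that event we use a fixed good point instead.

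Within the chart, the logit of an edge $(i,j)$ changes by $V_p\cdot h_j$. This has the law of $X_p$ because $\|h_j\|=1$. So (7) holds. The point $\theta_p'$ is almost surely good because $X_p$ is atomless. Lemma 2 applies. ∎

**Lemma 3.** *Let $X_p$ be symmetric and integrable, with characteristic function vanishing outside $[-\tau_p,\tau_p]$. Then the polynomials (3) follow $X_p$, and*
$$\varepsilon_p\le\tfrac\kappa2\,\mathbf E|X_p|+O(p^{-2}),$$
*with a constant that does not depend on $X_p$.*

**Proof:** By Fourier inversion, $K_p$ is entire and $|K_p(x)|\le\tau_pe^{\tau_p|\operatorname{Im}x|}$. Apply (F2) with $s=p^{-1/4}$. Since
$$2\tau_p\sinh s-(p-2)s\le-p^{1/2}+p^{1/4}+2,$$
we get $C_{p-2}K_p-K_p=O(e^{-\sqrt p/2})$ on $[-2,2]$.

The function $\mathbf E|x+X_p|-\frac12\mathbf E|X_p|$ has first derivative $\mathbf E\operatorname{sgn}(x+X_p)$ and second derivative $2K_p$. It has the same value and slope at zero as $Q_p$. So $Q_p$ approximates it within $O(e^{-\sqrt p/2})$ in $C^1[-2,2]$. Finally,
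$$0\le\mathbf E|x+X_p|-|x|\le\mathbf E|X_p|.$$
Both claims now follow from (F1). ∎

**Proof of Theorem 4, part 1:** Soundness follows from Lemma 3 and part 1 of Theorem 2. By (2), $\varepsilon_p\le\kappa\mu_d\lambda_d/\tau_p+O(p^{-2})$, and $\tau_p\sim p/2$. ∎

**Proof of Theorem 5, sufficiency:** Choose $m=m_p\to\infty$ so slowly that $e^m\mu_m\lambda_m=o(\min(A_p,p))$. By (2) and Lemma 3, $\mathbf E|X_p|\to0$, and $\varepsilon_p\le A_p/p$ for large $p$.

Fix an instance and a sequence $\theta_p\to\theta^*$. The number of parameters is $N\ge3$. Once $m\ge N$, let $V_p$ consist of the first $N$ coordinates of $e^YU^{(m)}/\tau_p$. This vector is spherical, has a density, and tends to zero in probability. Put $\theta_p'=\theta_p+V_p$, which is almost surely good. It remains to check (7).

Let $g=\nabla x_e(\theta^*)\ne0$. Since $x_e$ is $C^1$,
$$x_e(\theta_p')=x_e(\theta_p)+g\cdot V_p+\xi_p\|V_p\|,$$
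where $\xi_p\to0$ in probability. Given $\|V_p\|$, the direction of $V_p$ is uniform, and a coordinate of a uniform direction has a uniformly continuous distribution function. Hence
$$\sup_{p,\,x}\ \mathbf P\big(|x+g\cdot V_p|\le\delta\|V_p\|\big)\to0\quad\text{as }\delta\to0.$$
The term $\xi_p\|V_p\|$ therefore changes the sign with probability $o(1)$, and
$$\mathbf E\operatorname{sgn}x_e(\theta_p')=\mathbf E\operatorname{sgn}\big(x_e(\theta_p)+\|g\|X_p\big)+o(1).$$
Multiplying $X_p$ by $\|g\|$ shifts $Y$ by $\log\|g\|$. This changes its law by at most $|\log\|g\||/m\to0$ in total variation. So (7) holds, and Lemma 2 applies. ∎

## Appendix D: Construction of Spurious Minima

We first work with a piecewise linear function and then realize it in a GAT. Given finitely many unit vectors $z_k\in\mathbf R^n$, real numbers $\gamma_k$ and $\ell\in\mathbf R^n$, write
$$f(v)=\ell\cdot v+\sum_k\gamma_k|v\cdot z_k|,\qquad f_S(v)=\ell\cdot v+\sum_k\gamma_kS(v\cdot z_k).$$

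**Lemma 4.** *Let $n\ge3$, and let $S\in C^1(\mathbf R)$ with $S(t)-|t|$ bounded. Suppose no spherical $U\in\mathbf R^{n-1}$ satisfies $S'(t)=\mathbf E\operatorname{sgn}(t+U_1)$ for all $t$. Then $z_k,\gamma_k,\ell$ can be chosen so that:*

1. *$\partial f/\partial v_n\ge c>0$ wherever no $v\cdot z_k$ vanishes;*
2. *some compact set $B$ has an interior point $u_*$ with $f_S(u_*)<\min_{\partial B}f_S$.*

**Proof:**

**Step 1: A line.** The function $a\mapsto\min_t(S(t)-at)$ is finite and concave on $(-1,1)$. Fix an $a$ at which it is differentiable. Each minimizer $t$ gives the supergradient $-t$, so there is a unique minimizer $t_0$. Put $y_0=(t_0,\dots,t_0)\in\mathbf R^{n-1}$ and $v(r)=(y_0,r)$.

**Step 2: An impossible pattern of slopes.** We claim that for some $r>0$ there are finitely many unit vectors $z_k$, with nonzero last coordinates, such that
$$\big(S'(v(r)\cdot z_k)\big)_k\notin\operatorname{conv}\big\{(\operatorname{sgn}(u\cdot z_k))_k:u\in\mathbf R^n\big\}.\tag{8}$$

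Suppose not. For $\omega$ uniform on the unit sphere of $\mathbf R^{n-1}$, put $F_\rho(t)=\mathbf E\operatorname{sgn}(t+\rho\omega_1)$ and $F_\infty=0$. Since $n-1\ge2$, this function is jointly continuous in $\rho\in[0,\infty]$ and $t\ne0$.

Fix a finite set $\mathcal T\subset\mathbf R\setminus\{0\}$. Take $r$ so large that $D=\|v(r)\|$ exceeds $\max_{t\in\mathcal T}|t|$, and put $\hat v=v(r)/D$. For $t\in\mathcal T$ and $\omega$ uniform on the unit sphere of $\hat v^\perp$, set
$$z(t,\omega)=\frac tD\,\hat v+\sqrt{1-t^2/D^2}\;\omega.$$
This is a unit vector with $v(r)\cdot z(t,\omega)=t$. Its last coordinate is an affine function of $\omega$ with nonzero constant term, so it is almost surely nonzero.

Decomposing $u\in\mathbf R^n$ along $\hat v$ and $\hat v^\perp$ gives
$$\mathbf E\operatorname{sgn}\big(u\cdot z(t,\omega)\big)=\pm F_\rho(\tilde t),\qquad \tilde t=\frac{t}{\sqrt{1-t^2/D^2}},$$
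where the sign and $\rho\in[0,\infty]$ depend on $u$ but not on $t$.

Draw independent copies $\omega^1,\dots,\omega^M$. Apply the negation of (8) to all the vectors $z(t,\omega^i)$, and average the coordinates over $i$. Halfspaces satisfy a uniform law of large numbers, so letting $M\to\infty$ shows that $(S'(t))_{t\in\mathcal T}$ lies in the compact convex hull of the vectors $\pm(F_\rho(\tilde t))_{t\in\mathcal T}$. Letting $r\to\infty$ replaces $\tilde t$ by $t$.

This holds for every finite $\mathcal T$, and the probability measures on $\{\pm1\}\times[0,\infty]$ form a weakly compact set. So a single such measure $P$ satisfies
$$S'(t)=\int\chi\,F_\rho(t)\,dP(\chi,\rho)\qquad\text{for all }t\ne0.$$
As $t\to\infty$, the right side tends to $\int_{\rho<\infty}\chi\,dP$. This limit must be $1$, because $S(t)-|t|$ is bounded. Hence $\chi=1$ and $\rho<\infty$ almost surely.

So $S'(t)=\mathbf E\operatorname{sgn}(t+U_1)$ for $t\neq0$, with the spherical vector $U=\rho\omega$. Both sides vanish at $t=0$, since $S'$ is odd and continuous. This contradicts the hypothesis and proves (8).

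**Step 3: Separation.** Fix $r_0>0$ and $z_k$ satisfying (8). There are real numbers $c_0,c_k$ and $c>0$ such that, for every $u$,
$$c_0+\sum_kc_kS'(v(r_0)\cdot z_k)<0<c\le c_0+\sum_kc_k\operatorname{sgn}(u\cdot z_k).$$
Put $\gamma_k=c_k/(z_k)_n$ and $\ell=(0,\dots,0,c_0)$. The inequality on the right is property 1. The one on the left says that $h(r)=f_S(y_0,r)$ has $h'(r_0)<0$.

Also $h(r)\to\infty$ as $r\to\infty$, because $f(y_0,\cdot)$ has slope at least $c$ and $f_S-f$ is bounded. So there are $r_2>r_1>r_0$ with $h(r_1)<\min(h(r_0),h(r_2))$.

**Step 4: Confinement.** Choose $\delta>0$ so that $f_S(y,r_0)$ and $f_S(y,r_2)$ exceed $h(r_1)$ whenever $\|y-y_0\|\le\delta$. Let
$$B=\{\|y-y_0\|\le\delta\}\times[r_0,r_2],\qquad u_*=(y_0,r_1).$$
Add $M\sum_{i<n}(|v_i|-av_i)$ to $f$, which preserves property 1. The corresponding term in $f_S$ is $M\sum_{i<n}(S(v_i)-av_i)$, whose unique minimizer in $y$ is $y_0$. The two ends of $B$ therefore stay above the value at $u_*$. For large $M$, so does the side $\|y-y_0\|=\delta$. This gives property 2. ∎

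**Proof of Theorem 2, part 2:** Fix a unit vector $g\in\mathbf R^d$. Identify $g^\perp$ with $\mathbf R^n$, where $n=d-1$, and let $\Pi$ be the projection onto it. Take $f$, $B$ and $u_*$ from Lemma 4.

**Step 1: The graph.** There are two unlabelled hubs, with features $g$ and $-g$. Each labelled node is either isolated or a *leaf*, which has a unit feature $z\perp g$ and is joined to one hub. We use one head with $W\in\mathbf R^{d\times d}$, and the loss
$$L=\tfrac12\sum_{i\text{ labelled}}\|o_i-y_i\|^2+\|\theta\|^2.$$
Where $W$ is invertible, we may use the coordinates
$$v=\Pi(b_1+b_2),\qquad\zeta=(W,b_1,\beta),\quad\text{with }\beta=b_2\cdot g.$$
Define
$$\ell'=\ell-\frac{1-\kappa}{\kappa}\sum_k\gamma_kz_k,\qquad \Sigma=2I+2(g+\ell')(g+\ell')^T.$$
Let $\theta^*$ have $W=\Sigma^{-1/2}$, $b_1=0$ and $b_2=g/4$. It is regular, lies in $\Theta$, and has $v=0$.

A leaf joined to the hub $\pm g$ has self-logit $v\cdot z$ and hub logit $x'=b_1\cdot z\pm\beta$. The hub logit depends only on $\zeta$ and stays near $\pm1/4$, where $\psi$ is linear. Under $w_p$, the leaf's output is $W(\pm g+\operatorname{sig}(\Delta)(z\mp g))$, where
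$$\Delta=q_z+(1-\kappa)\,v\cdot z-\psi(x')-r,$$
$$q_z=\psi_p(v\cdot z)-(1-\kappa)\,v\cdot z,\qquad r=\psi_p(x')-\psi(x').$$
An isolated node has output $Wh_i$.

Thus $L_p=\Gamma(\zeta,v,q,r)$ for a function $\Gamma$ that does not depend on $p$ and is smooth near the base point $(\zeta^*,0,0,0)$. Here $q$ has one entry for each distinct leaf feature, and $r$ has one entry for each leaf. The true loss is obtained by setting $q_z=\kappa|v\cdot z|$ and $r=0$.

**Step 2: Choice of nodes.** We arrange that, at the base point,
$$d_{(v,q)}\Gamma=\ell\cdot dv+\sum_k\frac{\gamma_k}{\kappa}\,dq_{z_k},\qquad\nabla_\zeta\Gamma=0,\qquad\nabla^2_\zeta\Gamma\succ0.\tag{9}$$
Call the derivative of a leaf's loss with respect to $\Delta$ at the base point its *coefficient*. Since $W(z\mp g)\ne0$, a suitable target gives any prescribed coefficient.

For each $k$, attach a leaf with feature $z_k$ and coefficient $\gamma_k/\kappa$ to the hub $g$. The penalty contains $\|a_2\|^2=b_2^T(W^TW)^{-1}b_2$, so its $v$-gradient is $\frac12\Pi\Sigma g=\ell'$. Together these give the first condition in (9).

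Next, consider two leaves with the same feature $z$, joined to $g$ and $-g$, with coefficients $t$ and $-t$. They contribute nothing to $d_{(v,q)}\Gamma$. To the differential in $(b_1,\beta)$ they contribute
$$-t\big[(1-\nu)\,z\cdot db_1+(1+\nu)\,d\beta\big].$$
As $z$ ranges over an orthonormal basis of $g^\perp$ and its negatives, these forms span all linear forms in $(\Pi b_1,\beta)$. Add such pairs to cancel the gradient in those variables. Then add $d$ isolated nodes whose features form an orthonormal basis, with targets that cancel the gradient in $W$. The remaining variable $b_1\cdot g$ appears only in the penalty, where its first derivative is zero and its second derivative is positive. This gives the second condition.

Finally, add $M$ further copies of the paired leaves and the isolated nodes, with targets equal to their true outputs at $\theta^*$. They change no first derivative. They add $M$ times a positive semidefinite form to $\nabla_\zeta^2\Gamma$. On the kernel of this form, the isolated nodes force $dW=0$, and the leaves at the hub $g$ then force $\pm z\cdot db_1+d\beta=0$. So the kernel is the $b_1\cdot g$ direction, on which the Hessian is already positive. For large $M$ the third condition holds.

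**Step 3: The point $\theta^*$ is not stationary.** Off the hyperplanes $v\cdot z=0$, (9) gives
$$\frac{\partial L}{\partial v_n}=\frac{\partial f}{\partial v_n}+o(1)\quad\text{as }\theta\to\theta^*.$$
So in these coordinates every element of $\partial L(\theta^*)$ has $v_n$-component at least $c$. Clarke stationarity is invariant under smooth changes of coordinates. Hence $0\notin\partial L(\theta^*)$.

**Step 4: Local minima.** Work along the subsequence in (4), and write $\sigma=\sigma_p$. Consider the compact region
$$\|\zeta-\zeta^*\|\le\sigma^{1/3},\qquad v=\sigma u,\quad u\in B.$$
On it, $q_z=\kappa\sigma S(u\cdot z)+o(\sigma)$ uniformly. Also $r=r_p(\zeta)$ is continuous and $O(\sigma)$. Put $H_p(\zeta)=\Gamma(\zeta,0,0,r_p(\zeta))$. By (9), uniformly on the region,
$$L_p=H_p(\zeta)+\sigma f_S(u)+o(\sigma),\qquad H_p(\zeta)=\Gamma(\zeta,0,0,0)+O(\sigma).$$

Let $\zeta_p$ minimize $H_p$ on the ball. The value of $L_p$ at $(\zeta_p,\sigma u_*)$ is at most $L(\theta^*)+O(\sigma)$. For large $p$, every boundary point of the region has a larger value:

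- If $u\in\partial B$, this follows from property 2 of Lemma 4 and $H_p(\zeta)\ge H_p(\zeta_p)$.
- If $\|\zeta-\zeta^*\|=\sigma^{1/3}$, then (9) gives $L_p\ge L(\theta^*)+c'\sigma^{2/3}-O(\sigma)$ with $c'>0$.

So $L_p$ has a local minimizer inside the region. The regions shrink to $\theta^*$. ∎

**Proof of Theorem 3:** Suppose $S'(t)=\mathbf E\operatorname{sgn}(t+\rho Z)$, and put $s_p(x)=S'(x/\sigma_p)$. Direct differentiation gives
$$w_p'-R'-\kappa s_p=(w_p-w)(1-\kappa+\kappa s_p)+\kappa(w-1)(s_p-\operatorname{sgn}).$$
This tends to zero uniformly on $[-2,2]$, because $w(x)-1=O(|x|)$ and $s_p\to\operatorname{sgn}$ uniformly away from zero. So the scheme follows $\sigma_p\rho Z$. This variable is atomless and is a coordinate of a spherical vector in every dimension. Part 1 of Theorem 2 applies.

Conversely, the scheme has profile $S$. Suppose that for arbitrarily large $d$ it has no spurious minima in dimension $d$. By part 2 of Theorem 2, $S'(t)=\mathbf E\operatorname{sgn}(t+U_1)$ for spherical vectors $U$ of arbitrarily large dimension, and hence, by projection, of every dimension. The function $S'$ determines the law of $U_1$, so by (F3) this is the law of some $\rho Z$. Continuity of $S'$ at zero forces $\rho>0$ almost surely. ∎

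## Appendix E: Proofs of the Error Lower Bounds

We need a first-moment form of (F4).

**Lemma 5.** *Let $m\ge2$. If the characteristic function of $U\in\mathbf R^m$ vanishes outside the unit ball, then $\mathbf E\|U\|\ge2\lambda_m-\pi$.*

**Proof:** Put $\rho=2\lambda_m-\pi$, which is positive because $\lambda_m>2.4$. Let
$$\Phi(s)=\Big(\frac{\sin(\pi s/2)}{\pi s/2}\Big)^2=2\int_0^1(1-t)\cos(\pi ts)\,dt.$$
By the Paley–Wiener–Schwartz theorem, the Fourier transform of $x\mapsto\cos(t\|x\|)$ is supported in the ball of radius $t$. So the Fourier transform of $\Phi(\|x\|/\rho)$ is supported in the ball of radius $\pi/\rho$.

Reweight the law of $U$ by $\Phi(\|x\|/\rho)$. The characteristic function of the new law vanishes outside the ball of radius $1+\pi/\rho=2\lambda_m/\rho$. By (F4) and scaling, its second moment is at least $\rho^2$. With $\xi=\|U\|/\rho$, this says
$$\mathbf E\big[(\xi^2-1)\Phi(\xi)\big]\ge0.\tag{10}$$

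For $s\ge1$ we have $(s+1)\Phi(s)\le4(s+1)/(\pi s)^2\le8/\pi^2$.

For $0\le s\le1$ we have $(s+1)\Phi(s)\ge8/\pi^2$. Indeed, $\sqrt{\Phi(s)}=\int_0^1\cos(\pi st/2)\,dt$ is concave on $[0,1]$, the function $\sqrt8/(\pi\sqrt{1+s})$ is convex, and the first is at least the second at both endpoints.

Hence $(s^2-1)\Phi(s)\le8(s-1)/\pi^2$ for all $s\ge0$. Now (10) gives $\mathbf E\xi\ge1$. ∎

**Lemma 6.** *Suppose a polynomial scheme has $p\,\varepsilon_p\to A<\infty$ along a subsequence. Then it has a profile $S$ with $|S(t)-|t||\le A/\kappa$ whose distributional Fourier transform is supported in $[-\frac12,\frac12]$.*

**Proof:** Take $\sigma_p=1/p$, and put
$$T_p(t)=p\,(w_p(t/p)-1),\qquad D_p(t)=\frac{T_p(t)-T_p(0)}{t}.$$
Since $w$ is Lipschitz on $[-2,2]$, we have $T_p(t)=O(1+|t|)$ on $[-2p,2p]$. So $|D_p(t)|\le C$ for $1\le|t|\le2p$, with $C$ independent of $p$.

Let $M_p$ be the maximum of the polynomial $|D_p|$ on $[-2p,2p]$. For $|t|\le1$, Bernstein's inequality gives
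$$|D_p'(t)|\le\frac{pM_p}{\sqrt{4p^2-t^2}}\le0.6M_p.$$
Thus $M_p\le C+0.6M_p$, so $M_p\le2.5C$.

Bernstein's bound on the growth of a polynomial off an interval now gives, for complex $t$,
$$|D_p(t)|\le2.5C\exp\big(p\,|\operatorname{Im}\arcsin(t/2p)|\big).$$
The exponent tends to $|\operatorname{Im}t|/2$ locally uniformly. By Montel's theorem, a further subsequence of $T_p$ converges locally uniformly to an entire function $T$ with
$$|T(t)|\le C'(1+|t|)\,e^{|\operatorname{Im}t|/2}.$$
On the real line $|T-\psi|\le A$, because $p(w(t/p)-1)\to\psi(t)$. Put $S(t)=(T(t)-(1-\kappa)t)/\kappa$. The claim about its Fourier transform is the Paley–Wiener–Schwartz theorem. ∎

**Proof of Theorem 4, part 2:** Let $m=d-2$ and $A=\liminf p\,\varepsilon_p$, and take $S$ from Lemma 6. Suppose the scheme has no spurious minima in dimension $d$. By part 2 of Theorem 2, $S'(t)=\mathbf E\operatorname{sgn}(t+U_1)$ for some spherical $U\in\mathbf R^m$.

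The density of $U_1$ is $S''/2$, so its characteristic function vanishes outside $[-\frac12,\frac12]$. Since $U$ is spherical, the characteristic function of $U/2$ vanishes outside the unit ball. Lemma 5 gives
$$\mathbf E|U_1|=\mu_m\,\mathbf E\|U\|\ge2\mu_m(2\lambda_m-\pi).$$
On the other hand,
$$\mathbf E|U_1|=\int_0^\infty(1-S'(t))\,dt=\lim_{t\to\infty}\big(S(0)-(S(t)-t)\big)\le\frac{2A}{\kappa}.$$
Therefore
$$A\ge\kappa\mu_m(2\lambda_m-\pi)=(1-\nu)\,\mu_m(\lambda_m-\pi/2),$$
contrary to the hypothesis. ∎

**Proof of Theorem 5, necessity:** If $A_p$ does not tend to infinity, then $\liminf p\,\varepsilon_p<\infty$. By (1), part 2 of Theorem 4 applies for large $d$. The scheme then has spurious minima, so it is not universally sound. ∎
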